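\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}

\title{Recovering the large deviation rate function of\\ Metropolis-Hastings algorithms from its lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large deviation rate function $I$ of a Metropolis-Hastings chain measures how fast its empirical measure converges, but it has no closed form. Milinanni (2024) found two explicit lower bounds, $\ell_1$ and $\ell_2$, and proposed tuning the algorithm by maximizing one of them. We ask how much is lost in this replacement.

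Each bound alone can miss the rate function by an arbitrarily large factor, but together they can bound it from \emph{above}. For every independence sampler, in any dimension, we prove $\sqrt I\le\sqrt{\ell_1}+\sqrt{\ell_2}$. For Gaussian Random Walk Metropolis in dimension $d$, with any target and any proposal covariance, we prove $I\le4\ell_1+8(d+2)\ell_2$, and the order $d$ is optimal. These inequalities give efficiency guarantees for tuning. For the Metropolis-adjusted Langevin algorithm no such inequality holds, even for a standard normal target on the line.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo methods approximate a target distribution $\pi$ by the empirical measure $L^n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i}$ of a Markov chain. In a Metropolis-Hastings (MH) algorithm the user chooses the proposal distribution, and the quality of the approximation depends on that choice. Three standard choices give the Independent Metropolis-Hastings (IMH) algorithm, the Random Walk Metropolis (RWM) algorithm and the Metropolis-adjusted Langevin algorithm (MALA).

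Large deviation theory gives a criterion for comparing proposals. The probability that $L^n$ is close to a measure $\mu\ne\pi$ behaves like $e^{-nI(\mu)}$, so one looks for proposals whose rate function $I$ is large. This criterion has been applied to parallel tempering \citep{DLPD}, to irreversible Langevin samplers \citep{RS} and to the zig-zag process \citep{BNS}. The large deviation principle for MH chains on continuous spaces was proved by \citet{MNa}, and its hypotheses were examined for IMH, MALA and RWM by \citet{MNb}.

The difficulty is to evaluate $I$. For reversible processes in continuous time, it is the Dirichlet form of $\sqrt{d\mu/d\pi}$ \citep{DV,DL}. In discrete time this formula fails, and $I(\mu)$ is the value of an entropic transport problem from $\mu$ to itself. Such problems are usually solved by iteration \citep{Feydy}. Estimates in terms of the spectral gap, such as those of \citet{LP}, bound the rate only from below.

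\citet{M} derived two lower bounds that are plain integrals. Writing $K$ for the transition kernel and $\phi=d\mu/d\pi$, they are
\[
\ell_1(\mu)=\int\log\frac{\phi}{K\phi}\,d\mu,
\qquad
\ell_2(\mu)=-\log\int\sqrt\phi\;K\sqrt\phi\;d\pi .
\]
Two of the tuning schemes in that paper maximize such a bound over the proposal, at one or several test measures $\mu$. This certifies a minimal rate for the selected proposal. It leaves open whether a discarded proposal was far better, since that depends on how much larger than its lower bounds $I$ can be.

We answer this question for the three algorithms. Put $\ell=\max\{\ell_1,\ell_2\}$.
\begin{itemize}
\item For IMH, $\sqrt I\le\sqrt{\ell_1}+\sqrt{\ell_2}$. Hence $\ell\le I\le4\ell$ for every target, proposal and test measure (Theorem~\ref{thm:imh}). Both lower bounds are needed, and neither coefficient in the first inequality can be reduced.
\item For Gaussian RWM in dimension $d$, the supremum of $I/\ell$ over all targets, proposal covariances and test measures lies between $(d-3)/84$ and $8d+20$ (Theorem~\ref{thm:rwm} and Proposition~\ref{prop:rwmsharp}).
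\item For MALA with target $\N(0,1)$, there are step sizes and test measures along which $\ell\to0$ and $I\to\infty$ (Theorem~\ref{thm:mala}).
\end{itemize}
The closest earlier results known to us are the two upper bounds in \citet[Section 4.1]{M}. Neither is within a constant factor of $I$, even for IMH. The first is positive at $\mu=\pi$ unless the chain samples independently. The second is infinite at every $\mu\ne\pi$ when the proposal is $\pi$.

Section~\ref{sec:prelim} fixes notation and recalls the rate function and its lower bounds. Sections~\ref{sec:imh} and~\ref{sec:rwm} prove the upper bounds for IMH and RWM, each followed by an example that shows its sharpness. Section~\ref{sec:tuning} draws the consequences for tuning, and Section~\ref{sec:mala} contains the example for MALA.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The state space is a Borel set $S\subseteq\R^d$. The target $\pi$ has a positive Lebesgue density on $S$, extended by zero outside $S$. We use one symbol for a measure and its density, and $|B|$ is the Lebesgue measure of a set $B$. The class $\U$ consists of the measurable functions on $S$ that are bounded away from $0$ and $\infty$.

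The relative entropy satisfies $R(\mu\,\|\,\nu)=\sup_F\{\int F\,d\mu-\log\int e^Fd\nu\}$, where $F$ ranges over bounded measurable functions \citep[Lemma 2.4]{BD}. By monotone convergence,
\begin{equation}\label{eq:entropy}
\int F\,d\mu\le R(\mu\,\|\,\nu)+\log\int e^F\,d\nu
\end{equation}
for every measurable $F$ that is bounded below.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Bounded functions are identified with multiplication operators, and self-adjoint operators are ordered by their quadratic forms. The L\"owner-Heinz inequality states that, for bounded operators on a Hilbert space, $0\le A\le B$ implies $A^\theta\le B^\theta$ when $0<\theta<1$ \citep{Ped}.

\subsection{Three Metropolis-Hastings algorithms}

A move from $x$ to $y$ is proposed with density $J(y|x)$ and accepted with probability
\[
\varpi(x,y)=\min\Big\{1,\frac{\pi(y)J(x|y)}{\pi(x)J(y|x)}\Big\}.
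\]
The transition kernel is $K(x,dy)=\varpi(x,y)J(y|x)\,dy+r(x)\delta_x(dy)$, where $r(x)$ is the probability of rejection. The measure $(\pi\otimes K)(dx,dy)=\pi(dx)K(x,dy)$ is symmetric, so $K$ is a self-adjoint contraction on $L^2(\pi)$. We call $K$ \emph{positive} if $K\ge0$ as an operator.

For IMH, $J(y|x)=J(y)$ is a fixed probability density on $S$. For RWM, $J(\cdot|x)=\N(x,\Sigma)$ with $\Sigma$ positive definite. For MALA, $J(\cdot|x)=\N(x+\delta\nabla\log\pi(x),2\delta\,\mathrm{Id})$ with step size $\delta>0$.

\subsection{The rate function and its two lower bounds}

We work with the Donsker-Varadhan functional
\begin{equation}\label{eq:I}
I(\mu)=\sup_{u\in\U}\int\log\frac{u}{Ku}\,d\mu .
\end{equation}
Under Assumptions (A.1)--(A.3) of \citet{MNa}, the sequence $L^n$ satisfies a large deviation principle with speed $n$, and its rate function equals \eqref{eq:I} by \citet[Section 3]{M}. These assumptions are restrictive, and they exclude RWM on all of $\R^d$ \citep{MNb}. Our results are statements about the functional \eqref{eq:I} and do not require them.

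We use two elementary estimates in the examples:
\begin{equation}\label{eq:elementary}
\int\log\frac u{Ku}\,d\mu\le I(\mu)\le\int\log\frac1r\,d\mu .
\end{equation}
The first holds whenever $\inf u>0$ and $\log u\in L^1(\mu)$, as one sees by inserting $u\wedge n$ in \eqref{eq:I}. The second follows from $Ku\ge ru$.

From now on a \emph{test measure} is a probability measure $\mu\ll\pi$, and
\[
\phi=\frac{d\mu}{d\pi},\qquad g=\sqrt\phi,\qquad
\E(\mu)=1-\langle g,Kg\rangle=\frac12\iint\big(g(x)-g(y)\big)^2\,d(\pi\otimes K).
\]
By reversibility, $K\phi$ is the density of $\mu K$ with respect to $\pi$. The two lower bounds can therefore be written as
\[
\ell_1(\mu)=R(\mu\,\|\,\mu K),\qquad \ell_2(\mu)=-\log\big(1-\E(\mu)\big)\ge\E(\mu).
\]
We omit the argument $\mu$ when it is clear. In \citet[Sections 4.2 and 4.3]{M}, the first bound is stated with $\phi$ truncated at a small and a large level, and the second is stated for bounded $\phi$. We use the untruncated forms, so we include a proof.

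\begin{proposition}[The lower bounds of \citealp{M}]\label{prop:lower}
For every MH kernel and every test measure, $\max\{\ell_1,\ell_2\}\le I$.
\end{proposition}

\begin{proof}
By Jensen's inequality, $I\ge\int\log u\,d\mu-\log\int u\,d(\mu K)$ for all $u\in\U$. The supremum of the right-hand side is $\ell_1$.

Next let $u_n=(g\wedge n)\vee n^{-1}$ and $\varrho_n(x,y)=u_n(y)/u_n(x)$. Jensen's inequality and the symmetry of $\pi\otimes K$ give
\[
e^{-I}\le\int\frac{Ku_n}{u_n}\,d\mu=\frac12\iint\big(g(x)^2\varrho_n+g(y)^2\varrho_n^{-1}\big)\,d(\pi\otimes K).
\]
Unless $g(x)=g(y)=0$, the number $\varrho_n$ lies between $1$ and $g(y)/g(x)$ and tends to the latter. So the integrand is at most $g(x)^2+g(y)^2$ and tends to $2g(x)g(y)$. Dominated convergence yields $e^{-I}\le\langle g,Kg\rangle$.
\end{proof}

An upper bound on $I$ requires information about all the ratios $u/Ku$ at once. Our starting point is the following form of the Schur test. Positivity of the kernel is used for a related purpose by \citet[Proposition 3]{Feydy}.

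\begin{lemma}\label{lem:schur}
Let $K$ be positive, $u\in\U$ and $W=u/Ku$. Then
\[
\int W\,(K^{1/2}f)^2\,d\pi\le\|f\|^2\qquad\text{for all }f\in L^2(\pi).
\]
\end{lemma}

\begin{proof}
Integrate the inequality $2f(x)f(y)\le f(x)^2\frac{u(y)}{u(x)}+f(y)^2\frac{u(x)}{u(y)}$ against $\pi\otimes K$. This gives $K\le W^{-1}$, so $K^{1/2}W^{1/2}$ is a contraction. Its adjoint $W^{1/2}K^{1/2}$ is then a contraction too.
\end{proof}

\section{Rate function upper bound for the IMH algorithm}\label{sec:imh}

We will apply \eqref{eq:entropy} with $\nu=\mu K$ and $F=\theta\log(u/Ku)$. The entropy term is then $\ell_1$, and the task is to bound the exponential moment by the Dirichlet form, uniformly in $u$.

\subsection{The upper bound}

The first step writes the IMH kernel as a mixture of nested conditional expectations. This is a reformulation of the spectral structure found by \citet{Liu} and \citet{ST}.

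\begin{lemma}\label{lem:nested}
For every IMH kernel there is a decreasing family of $\sigma$-fields $(\mathcal F_s)_{0<s<1}$ such that
\begin{equation}\label{eq:nested}
K=\int_0^1P_s\,ds,
\end{equation}
where $P_s$ is the conditional expectation given $\mathcal F_s$ under $\pi$. In particular, $K$ is positive.
\end{lemma}

\begin{proof}
Let $\omega=J/\pi$. The accepted part of $K(x,dy)$ is $\min\{\omega(x),\omega(y)\}\,\pi(dy)$. For $\tau>0$ put $A_\tau=\{\omega>\tau\}$. Since $\int\omega\,d\pi=1$, the measure $\rho(d\tau)=\pi(A_\tau)\,d\tau$ is a probability measure.

When $\pi(A_\tau)>0$, let $Q_\tau(x,\cdot)$ equal $\pi(\cdot\,|A_\tau)$ for $x\in A_\tau$ and $\delta_x$ for $x\notin A_\tau$. This kernel is the conditional expectation given the $\sigma$-field of Borel sets that contain $A_\tau$ or are disjoint from it. These $\sigma$-fields increase with $\tau$.

The Markov kernel $\int Q_\tau\,\rho(d\tau)$ is the sum of a multiple of $\delta_x$ and
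\[
\Big(\int_0^\infty1_{A_\tau}(x)1_{A_\tau}(y)\,d\tau\Big)\pi(dy)=\min\{\omega(x),\omega(y)\}\,\pi(dy).
\]
It therefore equals $K$. Take $P_s=Q_{\tau(1-s)}$, where $\tau(\cdot)$ is the quantile function of $\rho$.
\end{proof}

\begin{proposition}[Moment bound by the Dirichlet form]\label{prop:moment}
Let $K$ have the form \eqref{eq:nested}, let $u\in\U$ and put $W=u/Ku$. For every test measure $\mu$ and every $\theta\in(0,1)$,
\[
\int W^\theta\,d(\mu K)\le1+\frac{\theta}{1-\theta}\,\E(\mu).
\]
\end{proposition}

\begin{proof}
Put $g_s=P_sg$ and $v(s)=\|g-g_s\|^2=1-\|g_s\|^2$. The function $v$ is nondecreasing, and $\int_0^1v(s)\,ds=\E$.

Fix $t\in(0,1)$ and let $\mathcal H_t=L^2(\mathcal F_t,\pi)$. Since $P_sP_{s'}=P_{s\vee s'}$, the operator $K$ commutes with $P_t$. Its restriction to $\mathcal H_t$ is
\[
K_t=t+\int_t^1P_s\,ds,\qquad\text{and}\quad t\le K_t\le1 .
\]
The same product rule gives $(K_t-t)^n=\int_t^1n(s-t)^{n-1}P_s\,ds$ for $n\ge1$. Polynomials are dense in $C^1[t,1]$, so
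\begin{equation}\label{eq:calculus}
\psi(K_t)=\psi(t)+\int_t^1\psi'(s)P_s\,ds\qquad\text{for all }\psi\in C^1[t,1].
\end{equation}

Let $W_t=P_tW$. For $f\in\mathcal H_t$, Lemma~\ref{lem:schur} applied to $K_t^{-1/2}f$ gives
\[
\int W_tf^2\,d\pi=\int Wf^2\,d\pi\le\langle f,K_t^{-1}f\rangle .
\]
Thus $W_t\le K_t^{-1}$ as operators on $\mathcal H_t$. This has two consequences. First, $W_t\le1/t$ almost everywhere. Second, $W_t^\theta\le K_t^{-\theta}$ by the L\"owner-Heinz inequality.

By Jensen's inequality, $P_t(W^\theta)\le W_t^\theta$. Also, $g-g_t$ is orthogonal to $g_tW_t^\theta\in\mathcal H_t$. Hence
\begin{align*}
\int P_t(W^\theta)\,d\mu
&\le\int(g-g_t)^2\,W_t^\theta\,d\pi+\int g_t^2\,W_t^\theta\,d\pi\\
&\le t^{-\theta}v(t)+\langle g_t,K_t^{-\theta}g_t\rangle\\
&=t^{-\theta}v(t)+t^{-\theta}\big(1-v(t)\big)-\theta\int_t^1s^{-\theta-1}\big(1-v(s)\big)\,ds\\
&=1+\theta\int_t^1s^{-\theta-1}v(s)\,ds,
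\end{align*}
where the third line uses \eqref{eq:calculus}. Integrating over $t$ gives
\[
\int W^\theta\,d(\mu K)\le1+\theta\int_0^1s^{-\theta}v(s)\,ds .
\]
Since $s^{-\theta}$ is decreasing and $v$ is nondecreasing, Chebyshev's integral inequality bounds the last integral by $\int_0^1s^{-\theta}ds\cdot\int_0^1v(s)\,ds=\E/(1-\theta)$.
\end{proof}

\begin{theorem}[Upper bound for IMH]\label{thm:imh}
Let $K$ be an IMH kernel. For every test measure and every $\theta\in(0,1)$,
\begin{equation}\label{eq:theta}
\theta I\le\ell_1+\log\Big(1+\frac\theta{1-\theta}\,\E\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\max\{\ell_1,\ell_2\}\le I\le\Big(\sqrt{\ell_1}+\sqrt{\ell_2}\Big)^2\le4\max\{\ell_1,\ell_2\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{eq:entropy} with $\nu=\mu K$ and $F=\theta\log W$, use Proposition~\ref{prop:moment}, and take the supremum over $u\in\U$. This proves \eqref{eq:theta}. Since $\log(1+x)\le x$, it follows that
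\[
I\le\inf_{0<\theta<1}\Big\{\frac{\ell_1}\theta+\frac{\E}{1-\theta}\Big\}=\Big(\sqrt{\ell_1}+\sqrt{\E}\Big)^2 .
\]
Now use $\E\le\ell_2$ and Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}\label{rem:large}
Since $\E\le1$, inequality \eqref{eq:theta} shows that $I$ is finite exactly when $\ell_1$ is finite. If $1<I<\infty$, the choice $\theta=1-1/I$ gives
\[
I-\log I-1\le\ell_1\le I .
\]
So the relative error of $\ell_1$ tends to zero as the rate grows, uniformly over all independence samplers.
\end{remark}

\subsection{Both lower bounds are needed}

\begin{proposition}[An exponential example]\label{prop:exp}
Fix $\beta>0$. On $S=(0,\infty)$, let $\pi$, $J$ and $\mu$ be the exponential distributions with rates $1$, $\beta\varepsilon$ and $\varepsilon$. As $\varepsilon\to0$,
\[
I\to\beta,\qquad\ell_1\to\beta-\log(1+\beta),\qquad\ell_2\to\log(1+\beta).
\]
\end{proposition}

\begin{proof}
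Put $b=\beta\varepsilon<1$. Then $\varpi(x,y)=\min\{1,e^{-(1-b)(y-x)}\}$ and $r(x)=(1-b)e^{-bx}$. For $u(x)=e^{cx}$ with $b<c<1$, direct integration gives
\[
\frac{Ku}{u}(x)=e^{-bx}\Big[1-b+\frac b{1-c}+\frac b{c-b}\big(1-e^{-(c-b)x}\big)\Big].
\]
Up to constant factors, $\phi$ and $g$ have this form with $c=1-\varepsilon$ and $c=(1-\varepsilon)/2$. Hence, uniformly in $x$,
\[
\frac{K\phi}{\phi}=e^{-bx}\big(1+\beta+O(\varepsilon)\big),\qquad\frac{Kg}{g}=e^{-bx}\big(1+O(\varepsilon)\big).
\]
We have $\int bx\,d\mu=\beta$ and $\int e^{-bx}d\mu=1/(1+\beta)$. This gives the limits of $\ell_1$ and of $\ell_2=-\log\int(Kg/g)\,d\mu$. Both sides of \eqref{eq:elementary}, with $u=g$, tend to $\beta$.
\end{proof}

As $\beta\to0$, the limiting ratios satisfy $\ell_1/I\to0$ and $\ell_2/I\to1$. As $\beta\to\infty$, the two bounds exchange roles. So neither bound alone controls $I$, and an inequality $\sqrt I\le c_1\sqrt{\ell_1}+c_2\sqrt{\ell_2}$ holds for all IMH kernels and test measures if and only if $c_1,c_2\ge1$.

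The example also shows that the logarithm in Remark~\ref{rem:large} cannot be removed. Choosing $\beta>0$ with $\beta=2\log(1+\beta)$ shows that the constant $4$ in \eqref{eq:main} cannot be lowered below $2$. We do not know its optimal value.

\section{Rate function upper bound for the RWM algorithm}\label{sec:rwm}

\subsection{The upper bound}

For RWM the representation \eqref{eq:nested} is not available. We use instead that the next state is either the current state or the proposed one. Thus, for $f\ge0$,
\begin{equation}\label{eq:min}
Kf(y)=\int\big[\varpi(y,z)f(z)+(1-\varpi(y,z))f(y)\big]J(z|y)\,dz\ \ge\int\min\{f(y),f(z)\}\,J(z|y)\,dz .
\end{equation}
The last expression does not involve $\pi$. This is why no assumption on the target is needed.

\begin{theorem}[Upper bound for RWM]\label{thm:rwm}
Let $K$ be a Gaussian RWM kernel in dimension $d$, with any target density and any proposal covariance. For every test measure,
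\[
I\le4\,\ell_1+8(d+2)\,\E\le4\,\ell_1+8(d+2)\,\ell_2 .
\]
\end{theorem}

\begin{proof}
An invertible linear change of variables preserves $I$, $\ell_1$ and $\E$. We may therefore assume that $J(y|x)=j(y-x)$, where $j$ is the standard Gaussian density. The accepted part of $\pi\otimes K$ has density
\[
k(x,y)=\min\{\pi(x),\pi(y)\}\,j(x-y).
\]
It is known that $K$ is positive \citep{Bax,RU}. Indeed, $k(x,y)=\int_0^\infty\!\int f_{\tau,z}(x)f_{\tau,z}(y)\,dz\,d\tau$, where $f_{\tau,z}$ is $1_{\{\pi>\tau\}}$ times the density of $\N(z,\frac12\mathrm{Id})$.

Fix a finite Borel version of $g$ that vanishes outside $S$. Put $h=Kg$. Let $H=g/h$ on $\{g>0\}$ and $H=0$ elsewhere. Since $h\ge rg$, we have $r\le1/H$ on $\{g>0\}$. Define
\[
\lambda=e^{4d+7},\qquad A=\{H>\lambda\},\qquad G=\sqrt{H/\lambda}\;1_A .
\]

\emph{Step 1: large values of $H$ occupy little volume.}
Let $Q$ be a closed ball of radius $\sqrt{2d}$, let $t>0$, and put $B=Q\cap\{H>t\}$. For $y,z\in Q$ we have $j(z-y)\ge j(0)e^{-4d}$. So \eqref{eq:min} gives, for $y\in B$,
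\[
\frac1t\ge\frac{h(y)}{g(y)}\ge j(0)e^{-4d}\,\big|\{z\in B:g(z)\ge g(y)\}\big| .
\]
Integrate over $y\in B$. By symmetry, the pairs with $g(z)\ge g(y)$ fill at least half of $B\times B$. Therefore $|B|\le2e^{4d}/(j(0)t)$. In particular, $H$ is finite almost everywhere, and
\begin{equation}\label{eq:local}
\int_QG(y)\,dy=\int_0^\infty\big|Q\cap\{H>\lambda\max\{1,s^2\}\}\big|\,ds\le\frac{4e^{-7}}{j(0)} .
\end{equation}

\emph{Step 2: reduction to the set $A$.}
Since $h\in L^2(\pi)$, Step 1 shows that $0<H<\infty$ holds $\mu$-almost everywhere. Put $\zeta=1-1/H$. Because $0\le K\le1$,
\begin{equation}\label{eq:zeta}
\int\zeta\,d\mu=\E,\qquad\int\zeta^2\,d\mu\le\|g-Kg\|^2\le\E .
\end{equation}
On $A$ we have $\zeta^2\ge1/2$, so $\mu(A)\le2\E$.

Let $u\in\U$ and $W=u/Ku$. Lemma~\ref{lem:schur} with $f=K^{1/2}g$ gives $\int WH^{-2}d\mu\le\int Wh^2d\pi\le1-\E$. Integrating $\log W\le2\log H+WH^{-2}-1$ and taking the supremum over $u$, we obtain
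\[
I\le2\int\log H\,d\mu-\E .
\]
The integral is well defined because $\log H\ge\zeta$.

The function $x\mapsto(-\log(1-x)-x)/x^2=\int_0^1\frac{s\,ds}{1-sx}$ is increasing on $(-\infty,1)$. At $x=1-1/\lambda$ it is at most $\log\lambda$, because $2\lambda^{-1}\log\lambda\le1-\lambda^{-1}$ for $\lambda\ge4$. It follows that $\log(H\wedge\lambda)\le\zeta+\zeta^2\log\lambda$ when $H\le\lambda$. The inequality persists for $H>\lambda$, where its right-hand side is increasing in $H$. With \eqref{eq:zeta}, this gives
\begin{equation}\label{eq:reduction}
I\le(1+2\log\lambda)\,\E+2\int_A\log\frac H\lambda\,d\mu .
\end{equation}

\emph{Step 3: the moment bound $\int G\,d(\mu K)\le\E/4$.}
We have
\begin{equation}\label{eq:split}
\int G\,d(\mu K)=\int rG\,d\mu+\iint g(x)^2\,G(y)\,k(x,y)\,dx\,dy .
\end{equation}
On $A$ we have $rG\le1/\lambda$, so the first term is at most $\mu(A)/\lambda$.

In the second term we replace the move from $x$ to $y\in A$ by a move from $x$ to a point near $y$ at which $g$ is small. For $x\in\R^d$ and $y\in A$, let $D(x,y)$ be the set of $z$ such that
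\[
|z-y|^2\le2d,\qquad(z-y)\cdot(x-y)\ge0,\qquad\varpi(y,z)\ge\tfrac12,\qquad g(z)\le32\,h(y).
\]
Let $z$ have density $j(\cdot-y)$. The first two conditions hold together with probability at least $1/4$, by Markov's inequality and symmetry. The third fails with probability at most $2r(y)\le2/\lambda$. If the third holds and the fourth fails, then $\varpi(y,z)g(z)>16h(y)$. This has probability at most $1/16$, since $\varpi(y,z)g(z)$ has mean at most $h(y)$. Hence $D(x,y)$ has probability at least $1/8$.

Averaging $g(x)^2\le2g(z)^2+2(g(x)-g(z))^2$ over $D(x,y)$ now gives
\begin{equation}\label{eq:reroute}
g(x)^2\le2048\,h(y)^2+16\int_{D(x,y)}\big(g(x)-g(z)\big)^2j(z-y)\,dz .
\end{equation}
For $z\in D(x,y)$ we have $|x-z|^2\le|x-y|^2+|z-y|^2$ and $\pi(z)\ge\pi(y)/2$. Therefore
\[
k(x,y)\,j(z-y)\le2j(0)\,k(x,z).
\]
Insert \eqref{eq:reroute} into the second term of \eqref{eq:split}, and use $\int k(x,y)\,dx\le\pi(y)$. That term is at most
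\[
2048\int h^2G\,d\pi+32\,j(0)\iint\big(g(x)-g(z)\big)^2k(x,z)\Big(\int_{|y-z|^2\le2d}G(y)\,dy\Big)dx\,dz .
\]
Here $h^2G\le\lambda^{-2}g^21_A$, and the inner integral is bounded by \eqref{eq:local}. Since $\mu(A)\le2\E$ and $\lambda\ge e^{11}$, we conclude that
\[
\int G\,d(\mu K)\le\Big(\frac2\lambda+\frac{4096}{\lambda^2}+256\,e^{-7}\Big)\E\le\frac\E4 .
\]

\emph{Step 4: conclusion.}
Apply \eqref{eq:entropy} with $\nu=\mu K$ and $F=\frac121_A\log(H/\lambda)$. Since $e^F\le1+G$, Step 3 gives $\int F\,d\mu\le\ell_1+\E/4$. By \eqref{eq:reduction},
\[
I\le(8d+15)\,\E+4\ell_1+\E .\qedhere
\]
\end{proof}

\begin{remark}
The dependence on $d$ comes from states at which rejection is very unlikely. If $r\ge r_0$ everywhere, with $0<r_0\le1/4$, then $H\le1/r_0$. Step 2 with $\lambda=1/r_0$ then gives $I\le(1+2\log(1/r_0))\,\ell_2$ in every dimension.
\end{remark}

\subsection{The dependence on the dimension is optimal}

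\begin{proposition}\label{prop:rwmsharp}
For every $d\ge4$ there are a continuous, radially nonincreasing target density on a ball in $\R^d$ and a test measure with bounded $\phi$ such that RWM with $\Sigma=\mathrm{Id}$ satisfies
\[
\ell_1\le\log5,\qquad\ell_2\le\log8,\qquad I\ge\frac{d-3}{40}.
\]
\end{proposition}

\begin{proof}
Let $\psi$ be continuous and nonincreasing, equal to $2$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $L>1$, let $K_L$ be the RWM kernel for the target proportional to $\psi(|x|)$ on $\{|x|\le L\}$. Let $\nu$ be uniform on $\{|x|\le\frac14\}$, and take
\[
\mu_L=\tfrac12(\nu+\nu K_L).
\]
The ball $\{|y|<\frac12\}$ has volume at most $1$, so a proposal lands in it with probability at most $(2\pi)^{-d/2}<0.03$. Hence $r\ge1/4$ on the support of $\nu$. It follows that $\nu\le4\,\nu K_L$ and $\mu_L\le\frac52\,\nu K_L\le5\,\mu_LK_L$, which gives $\ell_1\le\log5$. Also $\langle g,K_Lg\rangle\ge\int r\,d\mu_L\ge1/8$, which gives $\ell_2\le\log8$.

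Let $K_\infty$ be the Metropolis kernel on $\R^d$ for the nonintegrable density $\psi(|x|)$, and put $\mu_\infty=\frac12(\nu+\nu K_\infty)$. As $L\to\infty$, we have $K_L(x,\cdot)\to K_\infty(x,\cdot)$ for each $x$ and $\mu_L\to\mu_\infty$, both in total variation. Put $u(x)=e^{-|x|^2/4}$. Insert $u+\eta$ in \eqref{eq:I}, let $L\to\infty$, and then let $\eta\downarrow0$. Bounded and monotone convergence give
\[
\liminf_{L\to\infty}I(\mu_L)\ge\int\log\frac u{K_\infty u}\,d\mu_\infty .
\]
For $|x|<\frac12$ the integrand is at least $-1/16$, since $K_\infty u\le1$. From $|x|\ge\frac12$ every proposal is accepted, and the integrand equals $\frac d2\log\frac32-|x|^2/12$. On this second region $\mu_\infty$ coincides with $\frac14\,\nu*j$. The measure $\nu*j$ gives the region mass at least $0.97$ and has second moment at most $d+\frac1{16}$. The integral is thus at least
\[
-\frac1{16}+\frac14\Big(0.97\cdot\frac d2\log\frac32-\frac{d+1/16}{12}\Big)>\frac{d-3}{40}.
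\]
It remains to take $L$ large.
\end{proof}

\section{Tuning via the lower bounds, with a guarantee}\label{sec:tuning}

Let $\{J_p:p\in P\}$ be a family of proposals for one target, and let $\mathcal M$ be a nonempty set of test measures. Write $I_p$, $\ell_{1,p}$ and $\ell_{2,p}$ for the corresponding functionals. The schemes in \citet[Section 5]{M} that use a lower bound maximize its minimum over a finite set $\mathcal M$. Proposition~\ref{prop:exp} suggests running them with the larger of the two bounds,
\[
\ell_p=\max\{\ell_{1,p},\ell_{2,p}\}.
\]

\begin{corollary}[Efficiency of tuning by lower bounds]\label{cor:tuning}
Suppose that $p_*$ maximizes $p\mapsto\inf_{\mu\in\mathcal M}\ell_p(\mu)$ over $P$. Then
\[
\inf_{\mu\in\mathcal M}I_{p_*}(\mu)\ge\frac1C\,\sup_{p\in P}\,\inf_{\mu\in\mathcal M}I_p(\mu),
\]
where $C=4$ for a family of IMH proposals and $C=8d+20$ for a family of Gaussian RWM proposals.
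\end{corollary}

\begin{proof}
For each $p\in P$,
\[
\inf_{\mathcal M}I_{p_*}\ge\inf_{\mathcal M}\ell_{p_*}\ge\inf_{\mathcal M}\ell_p\ge C^{-1}\inf_{\mathcal M}I_p .
\]
The three inequalities follow from Proposition~\ref{prop:lower}, the choice of $p_*$, and Theorem~\ref{thm:imh} or~\ref{thm:rwm}.
\end{proof}

\begin{remark}
In the numerical study of IMH in \citet[Section 6]{M}, both bounds were maximized at $J=\pi$ for each of six test measures. Positivity explains this for all test measures. If $K$ is positive, Lemma~\ref{lem:schur} with $f=1$ gives $\int W\,d\pi\le1$, so $\ell_1\le I\le R(\mu\,\|\,\pi)$ by \eqref{eq:entropy}. Positivity applied to $g-\int g\,d\pi$ gives $\ell_2\le-2\log\int g\,d\pi$. All of these are equalities when $J=\pi$.
\end{remark}

\section{An illustrative example: the lower bounds can mislead for MALA}\label{sec:mala}

\citet{M} names MALA as a next application of the tuning schemes. Its drift creates a new difficulty. The drift over one step can be small compared with the width of $\mu$, so that $\mu K$ is close to $\mu$ and $\ell_1$ is small. It can at the same time be large compared with the noise, so that holding the chain in place is expensive. If this happens on a set of small $\mu$-mass, then $\ell_2$ misses it as well.

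Let $\pi=\N(0,1)$. For step size $\delta$, the proposal is $J_\delta(\cdot|x)=\N((1-\delta)x,2\delta)$ and
\begin{equation}\label{eq:malaacc}
\varpi(x,y)=\min\big\{1,e^{\delta(x^2-y^2)/4}\big\}.
\end{equation}
Write $K_\delta$ for the kernel and $\nu_c=\N(c,1)$. For $m\ge2$, define
\[
\mu_m=(1-m^{-1/4})\,\nu_1+m^{-1/4}\,\nu_m,\qquad\delta_m=m^{-3/2},\qquad\delta_m'=2-m^{-1}.
\]
Both step sizes lie in the stable range $0<\delta<2$.

\begin{theorem}[No upper bound for MALA]\label{thm:mala}
As $m\to\infty$, the following hold at the test measure $\mu_m$.
\begin{enumerate}
\item[(a)] With step size $\delta_m$, we have $\ell_1\to0$, $\ell_2\to0$ and $I\ge\frac14m^{1/4}-o(1)$.
\item[(b)] With step size $\delta_m'$, both $\ell_1$ and $\ell_2$ stay bounded away from zero, and $I$ stays bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\delta=\delta_m$ and $u(x)=e^{x^2/4}$. By \eqref{eq:malaacc}, a proposal $y$ can be rejected only if $|y|>|x|$. Hence
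\[
K_\delta u(x)\le\int u(y)J_\delta(y|x)\,dy=(1-\delta)^{-1/2}e^{(1-\delta)x^2/4}.
\]
By \eqref{eq:elementary},
\[
I(\mu_m)\ge\frac\delta4\int x^2\,d\mu_m+\frac12\log(1-\delta)\ge\frac14m^{1/4}-o(1).
\]

To bound $\ell_1$, fix $c\ge1$. Under $\nu_c\otimes J_\delta$, the proposal has law $\nu_cJ_\delta=\N((1-\delta)c,1+\delta^2)$. Given that the proposal is $y$, the starting point has law
\[
\kappa_y=\N\Big(c+b\,(y-c+\delta c),\ \frac{2\delta}{1+\delta^2}\Big),\qquad b=\frac{1-\delta}{1+\delta^2}.
\]
Discarding the rejected moves and using Jensen's inequality, we get
\[
(\nu_cK_\delta)(y)\ge(\nu_cJ_\delta)(y)\,\exp\int\log\varpi(x,y)\,\kappa_y(dx).
\]
Let $Y\sim\nu_c$, and let $X\sim\kappa_Y$ given $Y$. Then
\[
\ell_1(\nu_c)\le R(\nu_c\,\|\,\nu_cJ_\delta)+\frac\delta4\,\mathbb E\big[|X-Y|\,|X+Y|\big].
\]
The first term is at most $\delta^2(1+c^2)/2$. Since $0\le1-b\le2\delta$, the variables $X-Y$ and $X+Y$ have $L^2$ norms $O(\delta c+\sqrt\delta)$ and $O(c)$. Thus $\ell_1(\nu_c)=O(\delta^2c^2+\delta^{3/2}c)$, which is $O(1/m)$ for $c\in\{1,m\}$. The joint convexity of relative entropy gives $\ell_1(\mu_m)\to0$.

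To bound $\ell_2$, let $g_1=\sqrt{d\nu_1/d\pi}$. Then $\langle g,K_\delta g\rangle\ge(1-m^{-1/4})\langle g_1,K_\delta g_1\rangle$. As $\delta\to0$, the law $K_\delta(x,\cdot)$ converges weakly to the point mass at $x$. The function $g_1$ is continuous and nonnegative, so Fatou's lemma gives $\liminf\langle g_1,K_\delta g_1\rangle\ge1$. Hence $\ell_2(\mu_m)\to0$.

(b) Let $\delta=\delta_m'$ and $Z\sim\N(0,1)$. The absolute value of the proposal from $x$ has the law of
\[
\big|(1-m^{-1})|x|+\sqrt{2\delta}\,Z\big| .
\]
This is at least $|x|+1$ when $Z\ge1+|x|/m$. By \eqref{eq:malaacc},
\[
r(x)\ge(1-e^{-1/4})\,\mathbb P(Z\ge1+|x|/m).
\]
Hence $-\log r(x)\le C(1+x^2/m^2)$ for an absolute constant $C$, and \eqref{eq:elementary} shows that $I(\mu_m)$ is bounded.

By Scheff\'e's lemma, $\mu_m\otimes K_{\delta_m'}\to\nu_1\otimes K_2$ in total variation. The quantity $\ell_1$ is the relative entropy between the two marginals of $\mu\otimes K$, so it is lower semicontinuous under this convergence. The quantity $e^{-\ell_2}$ is the Hellinger affinity between $\mu\otimes K$ and its transpose, so it is continuous. At the limit, $\ell_2>0$ because $g_1$ is not constant and accepted moves have a positive density. Also $\ell_1>0$, because $\pi$ is the only invariant distribution of $K_2$.
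\end{proof}

Consider now the tuning scheme with $P=\{\delta_m,\delta_m'\}$ and the single test measure $\mu_m$. For large $m$ it selects $\delta_m'$, whether it uses $\ell_1$, $\ell_2$ or their maximum. The rate it obtains at $\mu_m$ is a fraction $O(m^{-1/4})$ of the rate offered by $\delta_m$. This comparison concerns the chosen test measure only, and does not rank the two samplers overall. It shows that Corollary~\ref{cor:tuning} fails for MALA for every finite constant $C$, already in dimension one.

\end{document}
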